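# Optimal rates for a constrained single-index regression with covariates on a regular grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the constrained single-index model for randomized trials, treatment interacts with $p$ covariates through one linear combination, with unknown links and an unspecified main effect. Its root-$n$ theory requires continuous covariates. We determine what is attainable when each covariate has $q$ equally spaced levels. We assume cell probabilities within constant factors of uniform, a bounded main effect, normal errors, and links that have $s\ge2$ bounded derivatives and are not flat near the origin. Over unit coefficient vectors with entries bounded by $\kappa$, where $\min(1,2/\sqrt p)\le\kappa\le1$, the minimax risk has order $\min\{1,\sqrt{p/n}+(\kappa/q)^s\}$, uniformly in $n$, $p$ and $q$. For fixed $p$, we find the rate at every individual coefficient vector, up to constant factors in the rate and in $q$. It is $n^{-1/2}$ plus an explicit measure of approximation by integer vectors, and a single estimator attains it everywhere. For links that satisfy their bounds with a margin, the coefficient is point identified on fine grids exactly when its direction is rational. The identified set has radius $q^{-sp+o(1)}$ for almost every direction, compared with order $q^{-s}$ in the worst case.

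**KEYWORDS**
Diophantine approximation, discrete covariates, minimax lower bound, partial identification, single-index model, treatment effect modifier

## 1 | INTRODUCTION

Many patient characteristics used to tailor treatment are recorded on a finite scale. Examples are symptom scores, genotypes, and age in years. When these are combined into one treatment effect modifier, it matters how accurately the weights can be learned from a trial. In this paper, we answer this question for covariates with equally spaced levels.

Tian *et al.* (2014) estimated a linear interaction without modeling the main effect of the covariates. Park *et al.* (2021) allowed several treatments and unknown links on a common index, and gave a root-$n$ theory for a spline estimator. Liang and Yu (2022) derived efficient scores for related contrast models. The theory of Park *et al.* (2021) requires a covariate density. Their discussion notes this restriction and reports a simulation with one binary covariate in which it appeared to matter little.

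Classical single-index theory allows discrete covariates alongside a continuous one (Ichimura, 1993; Horowitz and Härdle, 1996). When all covariates are discrete, point identification generally fails (Bierens and Hartog, 1988; Horowitz, 2009). Komarova (2013) and Khan *et al.* (2026) study the resulting identified sets in discrete response models. The closest quantitative result known to us is Theorem 1.3 of Ai *et al.* (2014). For a binary response, independent sub-Gaussian covariates, and a link with three bounded derivatives and a positive linear component, they bound the error of a convex estimator of a unit vector $\alpha$. Their bound contains a term of order $\|\alpha\|_\infty^{1/2}$ that does not decrease with $n$. These works do not determine how much error is unavoidable for smooth links.

Our first contribution is the minimax rate for every dimension and number of levels, under the assumptions of Section 3.2. For binary covariates, links with $s$ derivatives, and $\|\alpha\|_\infty\le\kappa$, the unavoidable term has order $\kappa^s$. Our main contribution is the rate at each coefficient vector in fixed dimension, up to rescaling the number of levels by a constant. This rate depends on the arithmetic of the coefficients. Diophantine approximation has previously appeared in recovering a line from a grid (Hall and Raimondo, 1997) and in deconvolution (Johnstone and Raimondo, 2004). The quantity that arises here is related to the least common denominator of Rudelson and Vershynin (2008).

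## 2 | CONSTRAINED SINGLE-INDEX MODELS ON A GRID

Let $p,q\ge2$, and let the covariate vector $X$ take values in
$$\mathcal G=\{(2k-1-q)/q:\ k=1,\dots,q\}^p\subset[-1,1]^p .$$
Treatment $T\in\{1,\dots,L\}$, with $L\ge2$, is assigned independently of $X$ with known probabilities $\pi_t>0$. We observe $n$ independent copies of $(Y,T,X)$ from the model of Park *et al.* (2021),
$$Y=\mu(X)+f_T(\alpha_0^\top X)+\epsilon,\qquad \sum_{t=1}^L\pi_tf_t=0. \tag{1}$$
The coefficient belongs to $\Theta(\kappa)=\{\alpha:\|\alpha\|=1,\ \|\alpha\|_\infty\le\kappa\}$, so $\Theta(1)$ is the whole sphere. Its sign is arbitrary, and we use the loss $d(\alpha,\beta)=\min(\|\alpha-\beta\|,\|\alpha+\beta\|)$.

Fix an integer $s\ge2$. Let $\mathcal F(B)$ consist of the $s$ times continuously differentiable functions $f=(f_1,\dots,f_L)$ on $\mathbb R$ that satisfy the constraint in (1) and
$$\max_t\max_{0\le k\le s}\|f_t^{(k)}\|_\infty\le B,\qquad \max_t\max_{|u|\le1/4}|f_t'(u)|\ge1/B. \tag{2}$$

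Define $\widetilde Y\in\mathbb R^L$ by $\widetilde Y_t=(1_{(T=t)}/\pi_t-1)Y$. The constraint gives $E[\widetilde Y\mid X]=f(\alpha_0^\top X)$ for every $\mu$. The radius of the identified set at $(\alpha,f)$ is therefore
$$r_q(\alpha,f)=\sup\{d(\alpha,\beta):\ \|\beta\|=1,\ g\in\mathcal F(B),\ g(\beta^\top x)=f(\alpha^\top x)\text{ for all }x\in\mathcal G\}.$$

**Remark 1.** *Some quantitative restriction on the links is necessary. Almost every $\beta$ assigns distinct index values to the points of $\mathcal G$, and then every function on $\mathcal G$ is a smooth function of $\beta^\top x$.*

## 3 | ESTIMATION

### 3.1 | An estimator based on pairwise comparisons

For a fixed coefficient, the possible interactions are covered by a few convex sets. We use this fact to combine tests between convex sets (Goldenshluger *et al.*, 2015) with the selection rule of Birgé (2006).

Take a finite grid of mesh at most $1/(2B^2)$ in $[-1/4,1/4]$. For each of its points $u$, each treatment $t$, and each sign, replace the second condition in (2) by $\pm f_t'(u)\ge1/(2B)$. The resulting nonempty classes $\mathcal F_i$ are convex, and
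$$\mathcal F(B)\subset\textstyle\bigcup_i\mathcal F_i\subset\mathcal F(2B).$$

Put $\varepsilon_n=\sqrt{p/n}$, and let $\mathcal N$ be a maximal $\varepsilon_n$-separated subset of $\Theta(\kappa)$ in Euclidean distance. A *candidate* is a pair $(\beta,i)$ with $\beta\in\mathcal N$. The distance between two candidates is the distance $d$ between their coefficients. Let $\mathcal C_{\beta,i}$ be the closure of
$$\{(g(\beta^\top X_1),\dots,g(\beta^\top X_n)):g\in\mathcal F_i\}.$$
Write $\|\cdot\|_n$ for the root mean square norm over the observations, and $\widetilde{\boldsymbol Y}$ for the array of transformed responses. The estimator has three steps.

1. For each two candidates, choose a closest pair of points $G,G'$ in their respective sets. The first *beats* the second if $\|\widetilde{\boldsymbol Y}-G\|_n<\|\widetilde{\boldsymbol Y}-G'\|_n$. The second beats the first under the reverse inequality.
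2. For each candidate, record the largest distance to a candidate that it does not beat.
3. Let $\widehat\alpha$ be the coefficient of a candidate minimizing this distance.

The accuracy of $\widehat\alpha$ follows from a separation property, which we state in the small-ball form of Mendelson (2015). Let $P_0$ be the uniform distribution on $\mathcal G$. Call a unit vector $\alpha$ *$\rho$-stable*, with constant $c_*>0$, if
$$P_0\{\|f(\alpha^\top X)-g(\beta^\top X)\|\ge c_*d(\alpha,\beta)\}\ge c_* \tag{3}$$
for all $f,g\in\mathcal F(2B)$ and all $\beta\in\Theta(\kappa)$ with $d(\alpha,\beta)>\rho$.

### 3.2 | Optimal rates of convergence

Fix $B\ge2$ and $\sigma>0$. The results use three assumptions.

**Assumption 1.** *The error $\epsilon$ is $N(0,\sigma^2)$ and independent of $(T,X)$, and $|\mu|\le B$.*

**Assumption 2.** *The links belong to $\mathcal F(B)$.*

**Assumption 3.** *For every $x\in\mathcal G$, $B^{-1}\le q^pP(X=x)\le B$.*

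The main effect and the covariate distribution are otherwise unknown. The smoothness order used by Park *et al.* (2021) is $s=4$, and Assumption 3 is the discrete counterpart of their bounds on the covariate density. Unless stated otherwise, positive constants $c,C$ depend only on $s,B,\sigma$ and $(\pi_1,\dots,\pi_L)$.

**Proposition 1.** *Under Assumptions 1–3, if $\alpha_0\in\Theta(\kappa)$ and $\alpha$ is $\rho$-stable, then*
$$E\,d(\widehat\alpha,\alpha_0)\le C\{\sqrt{p/n}+\rho+d(\alpha,\alpha_0)\},$$
*where $C$ also depends on $c_*$.*

Our first theorem holds in every dimension and includes binary covariates.

**Theorem 1.** *For all $n\ge1$, $p,q\ge2$ and $\min(1,2/\sqrt p)\le\kappa\le1$,*
$$\inf_{\widetilde\alpha}\ \sup\ E\,d(\widetilde\alpha,\alpha_0)\ \asymp\ \min\Big\{1,\ \sqrt{\frac pn}+\Big(\frac\kappa q\Big)^s\Big\},$$
*where the supremum is over distributions satisfying Assumptions 1–3 with $\alpha_0\in\Theta(\kappa)$. The estimator $\widehat\alpha$ attains this order. The lower bound holds even if it is known that $\mu=0$ and $X\sim P_0$.*

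To describe individual coefficients, let $\Delta_\alpha(z)=\|z-(\alpha^\top z)\alpha\|$ be the distance from $z$ to the line spanned by $\alpha$. For $Q>0$, define
$$\Psi(\alpha,Q)=\sup\Big\{\frac{Q\,\Delta_\alpha(z)}{(Q\|z\|)^s}:\ z\in\mathbb Z^p\setminus\{0\},\ \Delta_\alpha(z)\le\frac1Q\Big\}. \tag{4}$$
The set is nonempty by Minkowski's convex body theorem, and $\Psi$ is nonincreasing in $Q$.

**Theorem 2.** *Fix $p\ge2$. There are constants $c,C$, now also depending on $p$, such that the following hold for every unit vector $\alpha$, every $n\ge1$ and every $q\ge2$. Put*
$$\rho^-=n^{-1/2}+\Psi(\alpha,Cq),\qquad \rho^+=n^{-1/2}+\Psi(\alpha,q/C).$$

*(a) For every $f\in\mathcal F(B/2)$,*
$$c\,\Psi(\alpha,Cq)\le r_q(\alpha,f)\le C\,\Psi(\alpha,q/C).$$

*(b) Under Assumptions 1–3, the estimator with $\kappa=1$ satisfies $E\,d(\widehat\alpha,\alpha_0)\le C\rho^+$ whenever $d(\alpha_0,\alpha)\le\rho^+$.*

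*(c) For every $f\in\mathcal F(B/2)$, there are $g\in\mathcal F(B)$ and a unit vector $\beta$ with $d(\alpha,\beta)\le\rho^-$ such that every estimator has risk at least $c\rho^-$ at $(\alpha,f)$ or at $(\beta,g)$. This holds for any known main effect and covariate distribution allowed by Assumptions 1 and 3.*

Part (c) uses a hardest local alternative, in the spirit of Cai and Low (2015). The estimator in (b) does not use $\alpha$ or $\Psi$. The condition $f\in\mathcal F(B/2)$ leaves room to perturb the links within $\mathcal F(B)$. This class is nonempty, since it contains suitable treatment-specific multiples of $\sin u$.

Call $\alpha$ *rational* if it is proportional to an integer vector. Otherwise, let $\omega(\alpha)$ be the supremum of the $w$ for which $\Delta_\alpha(z)\le\|z\|^{-w}$ has infinitely many integer solutions.

**Corollary 1.** *Fix $p\ge2$ and $f\in\mathcal F(B/2)$.*

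*(a) If $\alpha$ is proportional to $z_0\in\mathbb Z^p$, then $r_q(\alpha,f)=0$ for $q>C\|z_0\|$. If $\alpha$ is not rational, then $r_q(\alpha,f)>0$ for every $q$.*

*(b) If $\alpha$ is not rational, then*
$$\liminf_{q\to\infty}\frac{\log\{1/r_q(\alpha,f)\}}{\log q}=s\Big\{1+\frac1{\omega(\alpha)}\Big\}.$$
*For $s<\gamma\le sp$, the directions for which this exponent is at most $\gamma$ form a set of Hausdorff dimension $p(1-s/\gamma)$.*

*(c) For almost every $\alpha$, both $r_q(\alpha,f)$ and $\Psi(\alpha,q)$ equal $q^{-sp+o(1)}$ as $q\to\infty$. The same holds whenever $\alpha$ is proportional to a vector of real algebraic numbers that are linearly independent over $\mathbb Q$.*

The proofs are in the Supporting Information. In fixed dimension, root-$n$ accuracy over the whole sphere is possible exactly when $q\gtrsim n^{1/(2s)}$. At almost every direction, the threshold falls to $q=n^{1/(2sp)+o(1)}$. For binary covariates with $p\ge4$ and $\kappa=2/\sqrt p$, the rate $\sqrt{p/n}$ is attainable exactly when $n\lesssim p^{s+1}$.

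### 3.3 | An illustration with two covariates

Let $\alpha\propto(1,\eta)$, where $\eta>0$ is at most a small multiple of $1/q$. The index values form $q$ separated clusters. The cluster reveals $X_1$, and the position within it reveals $X_2$. Thus $X_2$ is a smooth periodic function of the index, with $s$th derivative of order $q^{s-1}/\eta$.

A change of order $\eta q^{1-s}$ in the second coefficient can therefore be absorbed into the links. For large $q$, Theorem 2 shows that no larger order is possible. Taking $\eta$ of order $1/q$ gives the worst-case radius $q^{-s}$.

In contrast, the radius is $q^{-2s+o(1)}$ for $\alpha\propto(1,\sqrt2)$, and it is eventually zero for $\alpha\propto(1,1)$. Simulations with simple rational coefficients can therefore miss the loss of identification.

## 4 | DISCUSSION

On a regular grid, the root-$n$ rate acquires an additional term that no estimator can remove. The clustering in Section 3.3, taken along an arbitrary integer vector, accounts for this term at every coefficient, up to the constants in Theorem 2. Leaving a bounded main effect unspecified does not change the rates.

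The results have several limitations. The bounds in Theorem 2 evaluate $\Psi$ at different constant multiples of $q$, so they can be far apart near a large jump of $\Psi$. Their constants depend on $p$, and only Theorem 1 is uniform in the dimension. The estimator uses $s$ and $B$ and compares a number of candidates that is exponential in $p$. It establishes attainability and is not offered as a practical algorithm. Designs mixing discrete and continuous covariates are not covered.

## REFERENCES

Ai, A., Lapanowski, A., Plan, Y. and Vershynin, R. (2014) One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra and its Applications*, 441, 222–239.

Bierens, H.J. and Hartog, J. (1988) Non-linear regression with discrete explanatory variables, with an application to the earnings function. *Journal of Econometrics*, 38, 269–299.

Birgé, L. (2006) Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré (B)*, 42, 273–325.

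Borell, C. (1974) Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 239–252.

Cai, T.T. and Low, M.G. (2015) A framework for estimation of convex functions. *Statistica Sinica*, 25, 423–456.

Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015) Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9, 1645–1712.

Hall, P. and Raimondo, M. (1997) Approximating a line thrown at random onto a grid. *Annals of Applied Probability*, 7, 648–665.

Håstad, J. (1988) Dual vectors and lower bounds for the nearest lattice point problem. *Combinatorica*, 8, 75–81.

Horowitz, J.L. (2009) *Semiparametric and Nonparametric Methods in Econometrics*. New York: Springer.

Horowitz, J.L. and Härdle, W. (1996) Direct semiparametric estimation of single-index models with discrete covariates. *Journal of the American Statistical Association*, 91, 1632–1640.

Ichimura, H. (1993) Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics*, 58, 71–120.

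Jarník, V. (1931) Über die simultanen diophantischen Approximationen. *Mathematische Zeitschrift*, 33, 505–543.

Johnstone, I.M. and Raimondo, M. (2004) Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics*, 32, 1781–1804.

Khan, S., Komarova, T. and Nekipelov, D. (2026) Random set quantile estimation of partially identified discrete response models. arXiv:2606.02200.

Komarova, T. (2013) Binary choice models with discrete regressors: identification and misspecification. *Journal of Econometrics*, 177, 14–33.

Liang, M. and Yu, M. (2022) A semiparametric approach to model effect modification. *Journal of the American Statistical Association*, 117, 752–764.

Mendelson, S. (2015) Learning without concentration. *Journal of the ACM*, 62, Article 21.

Park, H., Petkova, E., Tarpey, T. and Ogden, R.T. (2021) A constrained single-index regression for estimating interactions between a treatment and covariates. *Biometrics*, 77, 506–518.

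Rudelson, M. and Vershynin, R. (2008) The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics*, 218, 600–633.

Schmidt, W.M. (1980) *Diophantine Approximation*. Berlin: Springer.

Tian, L., Alizadeh, A., Gentles, A. and Tibshirani, R. (2014) A simple method for estimating interactions between a treatment and a large number of covariates. *Journal of the American Statistical Association*, 109, 1517–1532.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*. New York: Springer.

van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*. New York: Springer.

## SUPPORTING INFORMATION

### A.1 | Proof of Proposition 1

Since $d\le\sqrt2$, we may assume that $\varepsilon_n$ is below a small constant. Stability is unaffected by the sign of $\alpha$, so suppose $d(\alpha,\alpha_0)=\|\alpha-\alpha_0\|$. Put $r=\varepsilon_n+\rho+d(\alpha,\alpha_0)$. Choose a candidate $(\beta_0,i_0)$ such that $\|\beta_0-\alpha_0\|\le\varepsilon_n$ and the true links lie in $\mathcal F_{i_0}$.

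*Separation in the sample.* All index values lie in $[-\sqrt p,\sqrt p]$. On this interval, $\mathcal F(2B)$ has a supremum-norm $\varepsilon_n$-net of log cardinality at most $C\sqrt p\,\varepsilon_n^{-1/s}\le C\sqrt n$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Also, $\log|\mathcal N|\le n\varepsilon_n^2\log(3/\varepsilon_n)$. Both bounds are small multiples of $n$.

By Assumption 3, each event in (3) has probability at least $c_*/B$. Hoeffding's inequality and a union bound over the nets show that, outside an event of probability $e^{-cn}$,
$$\|f(\alpha^\top X)-g(\beta^\top X)\|_n\ge c\,d(\alpha,\beta)-C\varepsilon_n$$
for all $f,g\in\mathcal F(2B)$ and all $\beta\in\mathcal N$ with $d(\alpha,\beta)>\rho$.

Unit linear forms in $X$ are uniformly sub-Gaussian under $P_0$, hence also under Assumption 3. Thus $\|(\alpha-\beta_0)^\top X\|_n$ and $\|(\alpha_0-\beta_0)^\top X\|_n$ are at most $Cr$, except with probability $2e^{-cn}$.

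Condition on covariates satisfying these bounds. The mean of $\widetilde{\boldsymbol Y}$ is within $Cr$ of $\mathcal C_{\beta_0,i_0}$. For a large constant $K$, any candidate with $d(\beta,\beta_0)\ge Kr$ has its set at distance $D\ge c\,d(\beta,\beta_0)$ from $\mathcal C_{\beta_0,i_0}$.

*One comparison.* Let $G\in\mathcal C_{\beta_0,i_0}$ and $G'$ be the chosen closest pair for such a candidate. Convexity gives $\langle F-G,G-G'\rangle_n\ge0$ for every $F\in\mathcal C_{\beta_0,i_0}$. Therefore
$$\langle\widetilde{\boldsymbol Y}-(G+G')/2,\ G-G'\rangle_n$$
has mean at least $D^2/2-CrD\ge D^2/4$, for $K$ large. Its centered version is sub-Gaussian with variance proxy $CD^2/n$. Hence $(\beta_0,i_0)$ fails to win with probability at most $e^{-cnD^2}$.

*Selection.* For $y\ge\varepsilon_n$, at most $C(3y/\varepsilon_n)^p$ candidates lie within distance $y$ of $\beta_0$. For $x\ge Kr$, the probability that $(\beta_0,i_0)$ fails to beat some candidate at distance at least $x$ is at most
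$$\sum_{k\ge0}C(6\cdot2^kx/\varepsilon_n)^p\exp(-cn4^kx^2)\le C\exp(-c'nx^2),$$
because $p=n\varepsilon_n^2$ and $K$ is large. If it beats all these candidates, its recorded distance is below $x$, while each of theirs is at least $x$. Thus $d(\widehat\alpha,\beta_0)<x$. Integrating over $x$ proves the proposition. ∎

### A.2 | Reduction to a linear problem

In Sections A.2–A.4, $X$ has distribution $P_0$. For orthogonal unit vectors $\alpha,v$, write $U=\alpha^\top X$ and $V=v^\top X$. Unit linear forms in $X$ are symmetric, have variance $(1-q^{-2})/3\ge1/4$, and have uniformly bounded fourth moments.

We use the following observation twice. Adding independent uniform variables on $[-1/q,1/q]$ to the coordinates makes $X$ uniform on the cube. This changes each unit linear form by at most $1/q$ in $L^2$. Linear images and weak limits preserve log-concavity (Borell, 1974). Consequently, if $q\to\infty$, every weak limit of a pair of unit linear forms is log-concave, however $p$ varies. Such a limit has convex support, and it has a density when its covariance is nonsingular.

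Put $\ell=1/(32B^2)$. Given $\alpha$, call $(v,J,h)$ *admissible* if:

- $v$ is a unit vector orthogonal to $\alpha$;
- $J\subset[-1/3,1/3]$ is a closed interval of length $2\ell$;
- $h\in C^s(J)$ satisfies $|h^{(s)}|\le C_0$.

The constant $C_0$ depends only on $s,B$ and is fixed in the next proof.

**Lemma A.1.** *For every $\eta>0$ there is $\kappa_0>0$ with the following property. Let $\alpha,\beta$ be unit vectors with $\max(\|\alpha\|_\infty,\|\beta\|_\infty)\le\kappa_0q$, and let $f,g\in\mathcal F(2B)$ satisfy*
$$P_0\{\|f(\alpha^\top X)-g(\beta^\top X)\|\ge\kappa_0\}<\kappa_0.$$
*After possibly replacing $(\beta,g)$ by $(-\beta,g(-\,\cdot))$, there are $0\le\delta\le\eta$ and an admissible triple such that $\beta=\sqrt{1-\delta^2}\,\alpha+\delta v$ and*
$$\|f(\alpha^\top X)-g(\beta^\top X)\|\ge\frac{|\delta V-h(U)|}{8B}\quad\text{when }U\in J,\ |\delta V|\le\ell. \tag{A.1}$$

*Proof.* Choose the sign so that $\alpha^\top\beta\ge0$. Consider any sequence satisfying the hypotheses with $\kappa_0\to0$. Along a subsequence, $f,g$ converge in $C^1$ on compact sets to $f_*,g_*$, and $(\alpha^\top X,\beta^\top X)$ converges in distribution to $(Z,Z')$.

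We may assume that $q\to\infty$ or that $q$ is constant. In the second case the limit is normal, by Lindeberg's theorem. In both cases its support is convex, and the projection on the first axis contains $(-1/2,1/2)$, by symmetry and the variance bound. We have $f_*(z)=g_*(z')$ on this support.

If the limiting correlation were below one, the support would have nonempty interior. Then $f_*$ would be locally constant on $(-1/2,1/2)$, contrary to (2). So the correlation is one, $Z=Z'$, and $f_*=g_*$ on $[-1/2,1/2]$. It follows that taking $\kappa_0$ small makes $\|\alpha-\beta\|$ and the $C^1[-1/2,1/2]$ norm of $f-g$ uniformly small.

Choose $t$ and $|u_*|\le1/4$ with $|f_t'(u_*)|\ge1/(2B)$. On $I=[u_*-4\ell,u_*+4\ell]$ we have $|f_t'|\ge1/(4B)$. For small $\kappa_0$, we also have
$$|g_t'|\ge1/(8B),\qquad |f_t-g_t|\le\ell/(8B)\quad\text{on }I,$$
and $\delta\le\min(\eta,\ell)$.

Thus $H=(g_t|_I)^{-1}\circ f_t$ is defined on $J=[u_*-\ell,u_*+\ell]$. Its $s$th derivative is bounded by a constant $C_0(s,B)$. Set $h(u)=H(u)-\sqrt{1-\delta^2}\,u$. If $U\in J$ and $|\delta V|\le\ell$, then $H(U)$ and $\beta^\top X$ both lie in $I$. The mean value theorem for $g_t$ gives (A.1). ∎

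It remains to find when, for every admissible triple,
$$P_0\{U\in J,\ |V-h(U)/\delta|\ge c_1\}\ge c_1. \tag{A.2}$$

### A.3 | A bound in every dimension

**Lemma A.2.** *There are $c_1,C_1>0$, independent of $p$ and $q$, such that (A.2) holds whenever $\|\alpha\|_\infty/q\le c_1$ and $\delta>C_1(\|\alpha\|_\infty/q)^s$.*

*Proof.* Otherwise there is a sequence along which $\lambda=q/\|\alpha\|_\infty\to\infty$, $\delta\lambda^s\to\infty$, and $\{V-h(U)/\delta\}1_{(U\in J)}\to0$ in probability.

Choose integers $m$ with $m/\lambda\to0$ and $\delta m^s\to\infty$. Taylor expansion on $m$ equal subintervals gives a piecewise polynomial $R$ of degree below $s$ with $\sup_J|R-h/\delta|\to0$. Pass to a subsequence on which $J\to J_*$ and $(U,V)\to(U_*,V_*)$ in distribution.

*Step 1: a Fourier bound.* Each coordinate of $X$ has characteristic function
$$\varphi(x)=\frac{\sin x}{q\sin(x/q)}.$$
This function is nonnegative and decreasing on $[0,\pi]$, and is at most $1-cx^2$ on $[0,1]$. Its absolute value is at most $1/(x\sin1)$ for $0<x\le q$. Hence $\varphi(x)^2\le(1+cx^2)^{-1}$ for $|x|\le q$, with an absolute constant $c$. Multiplying over coordinates gives
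$$|Ee^{i(\xi U+\tau V)}|^2\le\frac1{1+c(\xi^2+\tau^2)}\qquad(|\xi|\le\lambda/2,\ \tau\in\{0,1\}). \tag{A.3}$$

*Step 2: the limit.* We claim that
$$P(U_*\in J_*)>0,\qquad |E(e^{iV_*}\mid U_*)|<1\quad\text{almost surely}. \tag{A.4}$$
If $q\to\infty$, the limit is symmetric and log-concave with covariance $I_2/3$, which gives both assertions.

Otherwise we may take $q$ constant, so that $\|\alpha\|_\infty\to0$. There are at most $1/\|\alpha\|_\infty$ coordinates with $v_j^2>\|\alpha\|_\infty$. Their contribution to $U$ tends to zero in $L^2$. On the remaining coordinates, Lindeberg's theorem applies to both sums, and their covariance tends to zero. Thus $U_*$ is normal and independent of $V_*$. Now (A.3), with $\xi=0$ and $\tau=1$, gives (A.4).

*Step 3: smoothing.* Let $W$ be independent of $X$ with characteristic function $(1-2|\xi|)_+$, and put $\widetilde U=U+W/\lambda$. Let $\nu_\tau$ be the density of the measure $E[e^{i\tau V};\widetilde U\in du]$. By (A.3), dominated convergence and Plancherel's identity, $\nu_\tau$ converges in $L^2(\mathbb R)$ to the density of $E[e^{i\tau V_*};U_*\in du]$.

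Choose $M\to\infty$ with $Mm/\lambda\to0$, and define
$$\psi(u)=e^{-iR(u)}1_{(u\in J,\ |R(u)|\le M)}.$$
Since $R$ has at most $sm$ monotone pieces, $\psi$ has total variation at most $CMm$. For fixed $A$, the function $\sup_{|y|\le A/\lambda}|\psi(u+y)-\psi(u)|$ is at most $2$ and has integral at most $CAMm/\lambda$. By Cauchy–Schwarz,
$$E|\psi(U)-\psi(\widetilde U)|\le2P(|W|>A)+C\|\nu_0\|_2(AMm/\lambda)^{1/2}.$$
As $A$ is arbitrary, the left side tends to zero.

Finally, $\{V-R(U)\}1_{(U\in J)}\to0$ in probability and $V$ is tight. Therefore
$$P(U_*\in J_*)=\lim|E\{e^{iV}\psi(U)\}|\le\lim\int_J|\nu_1|=E\big[|E(e^{iV_*}\mid U_*)|\,1_{(U_*\in J_*)}\big].$$
This contradicts (A.4). ∎

### A.4 | A bound at every coefficient

We use the transference theorem of Håstad (1988). For a full-rank lattice $\Lambda$ in a $p$-dimensional Euclidean space, its dual lattice $\Lambda^*$, and any point $y$,
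$$\operatorname{dist}(y,\Lambda)\le(6p^2+1)\sup_{\zeta\in\Lambda^*\setminus\{0\}}\frac{\operatorname{dist}(\langle\zeta,y\rangle,\mathbb Z)}{\|\zeta\|}. \tag{A.5}$$

**Lemma A.3.** *There are $c_1,C_1>0$, depending on $p$, such that (A.2) holds for every unit vector $\alpha$ whenever $q\ge C_1$ and $\delta>C_1\Psi(\alpha,q/C_1)$.*

*Proof.* We construct a pattern of $s+1$ grid points on which $V$ cannot be close to $h(U)/\delta$, and then translate the pattern.

Put $\gamma=\ell/(6s)$, $K=(6p^2+1)/\gamma$ and $\Psi_0=\Psi(\alpha,q/(4K))$. Take $\Lambda=(2/q)\mathbb Z^p$, so that $\Lambda^*=(q/2)\mathbb Z^p$. Write each dual vector as $\zeta=a\alpha+b$ with $b\perp\alpha$.

Assume $q\ge8K$. If $\zeta\ne0$ and $\|b\|\le2K$, then $|a|\ge\|\zeta\|/2\ge q/4$, and (4) gives
$$\|b\|/|a|^s\le2\Psi_0. \tag{A.6}$$
Let $\mathcal Z$ be the nonempty set of nonzero dual vectors with $\|b\|\le K$. Define
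$$A=\min_{\mathcal Z}|a|\ge q/4,\qquad\theta=\sup_{\mathcal Z}\|b\|/|a|\le K/A.$$

*Step 1: relating these quantities to $\Psi_0$.* We show that
$$\theta A^{1-s}\le4\Psi_0. \tag{A.7}$$
Choose $\zeta_0=A\alpha+b_0\in\mathcal Z$, and consider any $\zeta\in\mathcal Z$, with its sign chosen so that $a\ge A$. If $\|b\|/a\le2\|b_0\|/A$, then (A.6) for $\zeta_0$ gives $\|b\|/(aA^{s-1})\le4\Psi_0$.

Otherwise, set $\zeta'=\zeta-\lfloor a/A\rfloor\zeta_0$. Its components satisfy
$$0\le a'<A,\qquad 0<\|b\|/2\le\|b'\|\le2K.$$
Applying (A.6) to $\zeta'$ gives $\|b\|/A^s\le4\Psi_0$. Since $a\ge A$, (A.7) follows.

*Step 2: two lattice vectors.* For $\tau>0$, equip $\mathbb R^p$ with the Euclidean norm
$$\|x\|_\tau^2=(\alpha^\top x/\tau)^2+\Delta_\alpha(x)^2.$$
The squared dual norm is $\tau^2a^2+\|b\|^2$. Vectors outside $\mathcal Z$ contribute at most $1/(2K)$ to the supremum in (A.5).

First take $y=\gamma v$ and $\tau>2K\theta$. Vectors in $\mathcal Z$ contribute at most $\theta/\tau$, so a lattice point lies within $\gamma/2$ of $y$. Letting $\tau$ decrease to $2K\theta$ and using discreteness, we obtain $w\in\Lambda$ with
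$$|\alpha^\top w|\le K\theta,\qquad v^\top w\ge\gamma/2,\qquad\Delta_\alpha(w)\le2\gamma.$$

Next take $y=(M/A)\alpha$ and $\tau=K/A$, where the constant $M\ge2K^2$ is chosen below. Vectors in $\mathcal Z$ now contribute at most $1/(2\tau A)=1/(2K)$. We obtain $w'\in\Lambda$ with
$$S:=\alpha^\top w'\in[M/(2A),\,2M/A],\qquad\Delta_\alpha(w')\le\gamma/2.$$
In particular, $|\alpha^\top w|\le S$. For $q$ above a constant depending on $M$ and $K$, we have $\|w\|\le3\gamma$ and $\|w'\|\le\gamma$.

*Step 3: the pattern.* Let $u_*$ be the midpoint of $J$. Take any $x\in\mathcal G$ with $\|x-u_*\alpha\|\le\ell/2$. The points
$$x,\ x+w',\ \dots,\ x+(s-1)w',\ x+w \tag{A.8}$$
lie within $\ell$ of $u_*\alpha$. They therefore belong to $\mathcal G$ and have index values in $J$.

Put $\bar h=h/\delta$ and $u=\alpha^\top x$. Suppose that $|V-\bar h(U)|<\gamma/8$ at every point of (A.8). Then $|\bar h(u+kS)|\le2$ for $0\le k<s$. The Taylor polynomial of $\bar h$ at $u$, of degree $s-1$, is bounded by $2+CS^s/\delta$ at these nodes. Lagrange interpolation and the Taylor remainder for the derivative give
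$$|\bar h'|\le C(S^{-1}+S^{s-1}/\delta)\quad\text{on }[u-S,u+S]\cap J,$$
where $C$ depends only on $s,B$. Comparing $x$ with $x+w$ and using (A.7),
$$\frac\gamma4\le|\bar h(u+\alpha^\top w)-\bar h(u)|\le\frac{CK^2}{M}+\frac{CKM^{s-1}\Psi_0}{\delta}.$$
Choose $M$ so that the first term is below $\gamma/8$. The inequality is then impossible when $\delta$ exceeds a sufficiently large multiple of $\Psi_0$.

Thus each pattern contains a point with $U\in J$ and $|V-\bar h(U)|\ge\gamma/8$. For large $q$, the allowed starting points form a fixed positive fraction of $\mathcal G$. Each point belongs to at most $s+1$ patterns. This proves (A.2). Monotonicity of $\Psi$ allows a common constant $C_1$. ∎

### A.5 | Indistinguishable coefficients

**Lemma A.4.** *There is $c_2\in(0,1)$, independent of $p$ and $q$, with the following property. Let $\alpha$ be a unit vector and $z\in\mathbb Z^p$. Put $b=z-(\alpha^\top z)\alpha$, and suppose that $0<\|b\|_1\le1/(2q)$. Let*
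$$0<\delta\le c_2\frac{q\|b\|}{(q\|z\|)^s},\qquad\beta=\sqrt{1-\delta^2}\,\alpha+\delta\frac b{\|b\|}.$$
*For every $f\in\mathcal F(B/2)$, there is $g\in\mathcal F(B)$ with $g(\beta^\top x)=f(\alpha^\top x)$ on $\mathcal G$.*

*Proof.* Fix a smooth function $\chi$ of period $2$ with $\chi(y)=y$ for $|y|\le1/2$. Modulo $2$, the number $qz^\top x$ has the same value $y_0$ at all grid points. Since $|qb^\top x|\le1/2$,
$$qb^\top x=\chi\{y_0-q(\alpha^\top z)\alpha^\top x\}.$$
Hence $\beta^\top x=H(\alpha^\top x)$ on $\mathcal G$, where
$$H(u)=\sqrt{1-\delta^2}\,u+\frac{\delta}{q\|b\|}\chi\{y_0-q(\alpha^\top z)u\}.$$

The second term and its first $s$ derivatives are bounded by $Cc_2$, and $\delta\le c_2$. For small $c_2$, $H$ is therefore a diffeomorphism of $\mathbb R$. Its inverse has value $O(c_2)$ at zero, first derivative $1+O(c_2)$, and derivatives of orders $2,\dots,s$ of size $O(c_2)$.

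Set $g=f\circ H^{-1}$. It satisfies the constraint in (1). Its derivatives up to order $s$ are bounded by $B/2+Cc_2$, and $|g_t'-f_t'|\le Cc_2$ on $[-1/4,1/4]$. Thus $g\in\mathcal F(B)$ for small $c_2$. ∎

### A.6 | Proofs of Theorems 1 and 2

*Upper bounds.* Take $c_1$ from Lemma A.2 or Lemma A.3, as appropriate. Apply Lemma A.1 with $\eta=\ell\sqrt{c_1/2}$. Chebyshev's inequality gives $P_0(|\delta V|>\ell)\le c_1/2$ for $\delta\le\eta$.

If the probability hypothesis of Lemma A.1 fails, (3) holds with $c_*=\kappa_0/2$. Otherwise, (A.1), (A.2) and $d(\alpha,\beta)\le\sqrt2\,\delta$ give (3), provided $\delta$ exceeds the threshold in the relevant lemma. We conclude that:

- every $\alpha\in\Theta(\kappa)$ is $C(\kappa/q)^s$-stable if $\kappa/q$ is below a constant;
- for fixed $p$ and $\kappa=1$, every $\alpha$ is $C\Psi(\alpha,q/C)$-stable if $q$ is above a constant.

Proposition 1 now gives the risk bounds. Stability also gives the upper bound in Theorem 2(a).

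In the remaining cases, the claimed bounds exceed a positive constant and follow from $d\le\sqrt2$. For Theorem 2, enlarge $C$ so that $q/C\le1$ in these cases. Then use $\Psi(\alpha,Q)\ge2^{-1/2}$ for $Q\le1$, obtained by taking $z$ to be a suitable coordinate vector.

*Lower bounds in Theorem 2.* Take $C\ge2\sqrt p$. Every $z$ in the definition of $\Psi(\alpha,Cq)$ then has $\|b\|_1\le1/(2q)$. If this supremum is positive, choose $z$ attaining at least half of it. Apply Lemma A.4 with $\delta$ a small multiple of $\Psi(\alpha,Cq)$. Since $\delta\le d(\alpha,\beta)\le\sqrt2\,\delta$, this proves (a). The two data distributions coincide, so every estimator has risk at least $\delta/2$ at one of them.

If instead the links, main effect and covariate distribution are held fixed, the Kullback–Leibler divergence between the samples is
$$\frac n{2\sigma^2}E\{f_T(\alpha^\top X)-f_T(\beta^\top X)\}^2\le Cn\|\alpha-\beta\|^2. \tag{A.9}$$
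Le Cam's two-point bound, with $\|\alpha-\beta\|$ a small multiple of $n^{-1/2}$, gives risk at least $cn^{-1/2}$. Choosing the better of these two alternatives proves (c).

*Lower bound in Theorem 1.* Take $\mu=0$, $X\sim P_0$ and $f\in\mathcal F(B/2)$. Let $m=\lceil\kappa^{-2}\rceil\le p-1$ and $\eta=1/(4q)$. With $e_j$ the coordinate vectors, set
$$z=e_1+\dots+e_m,\qquad\alpha=\frac{z+\eta e_p}{\sqrt{m+\eta^2}}.$$
Then $b=(\eta^2z-m\eta e_p)/(m+\eta^2)$. Hence $\|b\|_1\le\eta+\eta^2\le1/(2q)$ and $\|b\|\ge1/(8q)$. Lemma A.4 applies with
$$\delta=(c_2/8)(q\sqrt m)^{-s}\ge c(\kappa/q)^s.$$

In both $\alpha$ and $\beta$, the first $m$ coordinates are equal. The only other possibly nonzero coordinate is the last, whose absolute value is at most $\eta/\sqrt m+\delta\le1/\sqrt m$. Both vectors therefore lie in $\Theta(\kappa)$. This gives the lower bound $c(\kappa/q)^s$.

For the sampling term, put $k=\lfloor p/2\rfloor$ and $r=c\min(1,\sqrt{p/n})\le1/2$. Consider the $2^k$ vectors whose first $k$ coordinates are $\pm r/\sqrt k$ and whose other coordinates equal $\{(1-r^2)/(p-k)\}^{1/2}$. They lie in $\Theta(\kappa)$, and $d$ is Euclidean distance on this family. By (A.9), neighboring sign patterns have divergence at most $1/2$ when $c$ is small.

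Replace any estimator by its nearest member of the family, which at most doubles its loss. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives an expected number of sign errors of at least $k/4$ at some member. With $j$ sign errors, the loss is $2r\sqrt{j/k}\ge2rj/k$. The minimax risk is thus at least $r/4$. Combining the two lower bounds completes the proof. ∎

### A.7 | Proof of Corollary 1

By Theorem 2(a) and monotonicity, it suffices to study $\Psi(\alpha,Q)$.

(a) Suppose $\alpha\propto z_0$. Every integer vector not parallel to $z_0$ has $\Delta_\alpha(z)\ge1/\|z_0\|$, because the Gram determinant of $z,z_0$ is a positive integer. Hence $\Psi(\alpha,Q)=0$ for $Q>\|z_0\|$. If $\alpha$ is not rational, every term in (4) is positive.

(b) Always $\Psi(\alpha,Q)\le Q^{-s}$. If $w>\omega(\alpha)$, then $\Delta_\alpha(z)\ge c_{\alpha,w}\|z\|^{-w}$ for all nonzero integer $z$. Each vector in (4) consequently has norm at least a constant times $Q^{1/w}$. Thus
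$$\Psi(\alpha,Q)\le C_{\alpha,w}Q^{-s(1+1/w)}.$$

If $0<w<\omega(\alpha)$, take $Q=1/\Delta_\alpha(z)$ along the solutions of $\Delta_\alpha(z)\le\|z\|^{-w}$. Then $Q\to\infty$ and $\Psi(\alpha,Q)\ge Q^{-s(1+1/w)}$. This proves the formula for the exponent.

By the theorem of Jarník (1931), the set $\{\alpha:\omega(\alpha)\ge w\}$ has Hausdorff dimension $p/(1+w)$ for $w\ge1/(p-1)$. Substituting $w=s/(\gamma-s)$ gives the stated dimension.

(c) We have $\omega(\alpha)=1/(p-1)$ for almost every direction, by Khintchine's theorem. The same equality holds for the stated algebraic directions, by Schmidt's theorem (see Schmidt, 1980, for both). The upper bound follows from the proof of (b).

Minkowski's theorem supplies a nonzero integer $z$ with $\Delta_\alpha(z)\le1/Q$ and $\|z\|\le CQ^{p-1}$. The value of $\omega(\alpha)$ forces $\Delta_\alpha(z)\ge Q^{-1-o(1)}$. Substitution in (4) gives $\Psi(\alpha,Q)\ge Q^{-sp-o(1)}$. ∎
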